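# How Tight Can a Closed-Form Tail Bound for Gaussian Quadratic Chaos Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moshksar's Ruben–Kotz inequalities for Gaussian quadratic chaos, like the modified $m_\infty$ and $\chi^2$ inequalities of the same paper, are piecewise exponential polynomials in the tail parameter. We determine how small the absolute gap of such a bound can be made with $N$ terms. In the worst case over symmetric matrices of all dimensions, the answer is $e^{-\pi\sqrt N}$ up to a factor polynomial in $N$. Two pieces attain this rate, and no number of pieces improves it. For a fixed matrix of rank $r$, let $\sigma$ count the odd integers among the numbers of positive and of negative eigenvalues. The best gap on the real line is $\exp(-\pi\sqrt{rN/\sigma}+O(\ln N))$ if $\sigma\ge1$, and it decays geometrically or vanishes if $\sigma=0$. For positive-semidefinite matrices and positive tail parameters, the worst-case gap is $\exp(-(\pi^2+o(1))N/\ln N)$. Finally, if the only break point is placed where the Ruben–Kotz inequalities place it, the worst-case gap over symmetric matrices is at least $1/(11N)$.

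## I. Introduction

### A. Summary of prior art

Let $\underline{\boldsymbol x}$ be a standard Gaussian vector of length $n$, and let $A\neq0$ be a symmetric $n\times n$ matrix with $u$ negative and $v$ positive eigenvalues. Its rank is $r=u+v$. Put
$$\boldsymbol\Delta=\underline{\boldsymbol x}^{\mathsf T}A\underline{\boldsymbol x}-\mathrm{tr}(A),\qquad T_A(t)=\Pr(\boldsymbol\Delta>t).$$
The tail $T_A$ can be evaluated by series or by numerical inversion; see the survey [2].

Moshksar [1] derives upper bounds on $T_A$ that need neither special functions nor integration. The modified $m_\infty$, strong $\chi^2$ and Hanson–Wright bounds of [1] are each a polynomial times an exponential on a half-line. The Ruben–Kotz inequalities (RKIs) of [1], built on the expansion in [3], [4], have one branch on each side of $t=-\mathrm{tr}(A)$. Each branch is a constant plus a polynomial times an exponential, and the degree grows with the truncation level.

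RKIs come with a guarantee on their gap, the largest difference between the bound and $T_A$. On the left branch this guarantee tends to zero only if $u$ is even, and on the right branch only if $v$ is even. Even then, [1] reports very slow convergence for some spectra. We ask how much of this behaviour is forced by the form of the bounds.

The closest results concern the approximation of a single function. Root-exponential rates go back to Newman [5], and Braess and Hackbusch [6] obtained them for exponential sums approximating power laws. The sharp exponent for a power law on a half-line was recently found in [7, Theorem 3.2]. The constant $\pi$ below has the same origin as the one there. Geometric rates are known for Laplace transforms of positive measures with compact support in $(0,\infty)$ [8]. Minimax exponential sums for the Gaussian $Q$-function, which is our rank-one case, are computed in [9].

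These results do not answer our question. The function $T_A$ is in general not completely monotone, the spectrum of $A$ may occupy arbitrarily many scales, and the bounds may have many pieces. We know of no earlier sharp rate that is uniform in $A$.

### B. Contributions and main results

An *exponential polynomial* is a real-valued function $\sum_jP_j(t)e^{s_jt}$, where the numbers $s_j$ and the polynomials $P_j$ may be complex. Its *order* is $\sum_j(1+\deg P_j)$.

A *closed form* is a function whose domain is split into finitely many intervals, called pieces, on each of which it is an exponential polynomial. The *cost* of a piece is the larger of its order and $1$. The *length* of the closed form is the sum of the costs.

All the bounds of [1] named above are closed forms once they are extended by $1$ outside their domains. So are their finite minima. Define
$$E_N(A)=\inf\Big\{\sup_{t\in\mathbb R}\big(g(t)-T_A(t)\big):\ g\ge T_A\text{ is a closed form of length at most }N\Big\}.$$
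Define $E_N^+(A)$ in the same way with $t$ restricted to $(0,\infty)$. The function $g$ may depend on the whole spectrum of $A$. We have four results.

1\) The first gives the worst-case rate.

**Proposition 1.** *There are absolute constants $c,C>0$ such that for every $N\ge1$,*
$$cN^{-5}e^{-\pi\sqrt N}\le\sup_AE_N^+(A)\le\sup_AE_N(A)\le CNe^{-\pi\sqrt N},$$
*where $A$ ranges over nonzero symmetric matrices of all dimensions. The upper bound is achieved with at most two pieces.*

*Proof:* See Section IV. ∎

2\) The second gives the rate for each matrix.

**Proposition 2.** *Fix $A$, and let $\sigma\in\{0,1,2\}$ be the number of odd integers among $u$ and $v$.*

*(i) If every nonzero eigenvalue has even multiplicity, then $E_N(A)=0$ for $N\ge r/2+2$.*

*(ii) If $\sigma=0$ and some nonzero eigenvalue has odd multiplicity, then $e^{-C_AN}\le E_N(A)\le e^{-c_AN}$ for all large $N$.*

*(iii) If $\sigma\geq1$, then as $N\to\infty$,*
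$$E_N(A)=\exp\Big(-\pi\sqrt{rN/\sigma}+O_A(\ln N)\Big).$$
*If also $\mathrm{tr}(A)<0$, the same formula holds for $E_N^+(A)$.*

*Proof:* See Section V. ∎

Case (i) is classical and is listed to complete the classification.

3\) For the right tail of a positive-semidefinite form the rate is much faster, though still not geometric.

**Proposition 3.** *With $A$ ranging over nonzero positive-semidefinite matrices of all dimensions,*
$$\sup_AE_N^+(A)=\exp\Big(-(\pi^2+o(1))\frac N{\ln N}\Big),\qquad N\to\infty.$$

*Proof:* See Section VI. ∎

4\) The break point in Proposition 1 depends on $A$ and $N$. It cannot be fixed at $-\mathrm{tr}(A)$.

**Proposition 4.** *For every $N\geq1$ there is a symmetric matrix $A$, of dimension depending on $N$, with the following property. If $g\ge T_A$ on $(0,\infty)$ is a closed form of length at most $N$ with no break point other than $-\mathrm{tr}(A)$, then*
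$$\sup_{t>0}\big(g(t)-T_A(t)\big)\ge\frac1{11N}.$$

*Proof:* See Section VII. ∎

### C. Notation

Random variables are boldfaced, and $\boldsymbol\xi$ is standard normal. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript or the text says otherwise. We write $y_+=\max\{y,0\}$, and powers of complex numbers are principal. We use the kernel
$$k(y)=\ln\coth\frac{|y|}4=2\sum_{l=1,3,5,\dots}\frac{e^{-l|y|/2}}l .$$
It decreases in $|y|$, and termwise integration gives
$$\int_{\mathbb R}k=\pi^2,\qquad\int_{\mathbb R}|y|k(y)\,dy<\infty,\qquad\int_y^\infty k\le2k(y)\quad(y>0).\tag{1}$$

## II. Analysis of the Results in Subsection I-B

### A. Parity

The positive limit of the RK guarantee for odd $u$ or $v$ is avoidable. By Proposition 1, a gap $\varepsilon$ is reached for every matrix with $(\pi^{-2}+o(1))\ln^2(1/\varepsilon)$ terms, and the constant $\pi^{-2}$ is optimal. Parity nevertheless matters for every closed form. By Proposition 2, geometric convergence on the real line is possible exactly when $u$ and $v$ are both even.

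**Example.** The $13\times13$ matrix studied in [1] has $u=7$, $v=6$ and trace $-41$. The guarantee reported there for the left branch is about $0.0925$ at both truncation levels $25$ and $50$. The best possible gap at length $N$ is $\exp(-\pi\sqrt{13N}+O(\ln N))$. ⋄

### B. The break point

If the compression step (Lemma 3) is left out of our construction, the break point stays at $-\mathrm{tr}(A)$. The gap $CNe^{-\pi\sqrt N}$ is then obtained at length $N+r/2$. Proposition 4 shows that the dependence on the rank can be removed only by moving the break point.

### C. Scope

As in [1], the gap is absolute rather than relative. Length measures the size of the formula, not the work of computing its coefficients. We have not optimized the constants, and those in Lemma 3 are large. Expressions containing $e^{-t^2}$ or $\sqrt t$, such as the original Hanson–Wright and Laurent–Massart bounds, are not closed forms in our sense.

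## III. Application

Consider the Neyman–Pearson test between two distinct positive-definite covariance matrices of a centered Gaussian vector. As shown in [1], the two error probabilities $p_{1|0}(\gamma)$ and $p_{0|1}(\gamma)$ are tails of quadratic forms, evaluated at affine functions of the threshold $\gamma$.

Proposition 1 gives closed forms $g_0\ge p_{1|0}$ and $g_1\ge p_{0|1}$ of length at most $N$, with gaps at most $\varepsilon=CNe^{-\pi\sqrt N}$. Let $p_{1|1,\alpha}$ be the largest power at level $\alpha$. For $\varepsilon<\alpha<1$,
$$p_{1|1,\alpha-\varepsilon}-\varepsilon\le\sup\{1-g_1(\gamma):g_0(\gamma)\le\alpha\}\le p_{1|1,\alpha}.$$
Indeed, every $\gamma$ with $g_0(\gamma)\le\alpha$ gives a test of level $\alpha$, and the optimal threshold for level $\alpha-\varepsilon$ is such a $\gamma$. The loss $\varepsilon$ depends on neither the sample size nor the covariances.

## IV. Proof of Proposition 1

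### A. A factorization

Let $S(z)=\Pr(\underline{\boldsymbol x}^{\mathsf T}A\underline{\boldsymbol x}>z)$, so that $T_A(t)=S(t+\mathrm{tr}(A))$. Translation does not change length, so we work with $S$.

List the numbers $1/(2|\lambda|)$ as $a_1\le\dots\le a_v$ for the positive eigenvalues $\lambda$ and as $b_1\le\dots\le b_u$ for the negative ones. The moment generating function is
$$M(s)=\prod_{j\le v}(1-s/a_j)^{-1/2}\prod_{j\le u}(1+s/b_j)^{-1/2}=H_+(s)H_-(-s)R(s),\tag{2}$$
where
$$H_+(s)=\prod_{j\le v}(1-s/a_j)^{(-1)^j/2},\qquad R(s)=\prod_{j\le v/2}\frac1{1-s/a_{2j}}\prod_{j\le u/2}\frac1{1+s/b_{2j}}.$$
The function $H_-$ is defined like $H_+$ with $b_j$ in place of $a_j$. This is an instance of the known splitting of a bell-shaped law into exponential mixtures and a Pólya frequency factor [10].

Let $K=(a_1,a_2)\cup(a_3,a_4)\cup\cdots$, where the last interval is $(a_v,\infty)$ if $v$ is odd. The function $H_+$ is analytic off the closure of $K$ and has boundary values $\pm i|H_+(x)|$ on $K$. Its singularities are at worst inverse square roots, and it has a limit $\gamma_0\ge0$ at infinity. Cauchy's formula therefore gives
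$$H_+(s)=\gamma_0+\int\frac x{x-s}\,d\nu(x),\qquad d\nu(x)=\frac{|H_+(x)|}{\pi x}\mathbb 1_K(x)\,dx.\tag{3}$$
Since $H_+(0)=1$, this is the moment generating function of a mixture of exponential laws and an atom at zero.

The set $K$ is empty, and $H_+=1$, exactly when all positive eigenvalues have even multiplicity. Everything said about $H_+$ also applies to $H_-$.

### B. The upper bound

We replace each factor in (2) by a rational function. The first lemma treats $H_+$ by multipoint Padé interpolation. It is a version, for a complex sector, of the relative error bounds of Beckermann, Bisch and Luce [11], which build on work of Gonchar. Padé approximants of exponential mixtures are also used in [12].

**Lemma 1.** *Let $K\ne\emptyset$, $m\ge1$, $J\geq 0$ and $y_1,\dots,y_J\in\mathbb R$. Put $D(s)=s^{2m}\prod_j(s^2+e^{2y_j})$. There are*

- *a function $\tilde H_+(s)=\gamma_0+\int\frac x{x-s}d\tilde\nu(x)$ with $\tilde H_+(0)=1$, where $\tilde\nu$ consists of $m+J$ positive atoms in $[a_1,\infty)$, and*
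- *an analytic map $\psi_+$ from $\mathbb C\setminus[a_1,\infty)$ into the unit disc that vanishes at the zeros of $D$, with multiplicity,*

*such that*
$$\big|\tilde H_+(s)/H_+(s)-1\big|\le14|\psi_+(s)|,\qquad|\arg s|\ge\pi/4.\tag{4}$$
*For $y\in\mathbb R$,*
$$|\psi_+(\pm ie^y)|\le\min\Big\{(e^y/a_1)^{2m},\ \exp\Big(-\sum_jk(y-y_j)\Big)\Big\}.\tag{5}$$
*If $v$ is even, $\psi_+$ extends to an analytic map from $(\mathbb C\cup\{\infty\})\setminus[a_1,a_v]$ into the unit disc.*

*Proof:* See Appendix A. ∎

The second lemma places the interpolation points, in the manner of Newman [5].

**Lemma 2.** *Let $L\ge2$ be an integer, $f:\mathbb R\to[0,L]$ be $\beta$-Lipschitz, and $I$ be a compact interval. There is a list $y_1,\dots,y_J\in I$, containing each endpoint at least $L$ times, such that $J\le2L+\pi^{-2}\int_If$ and*
$$\exp\Big(-\sum_jk(y-y_j)\Big)\le C_\beta Le^{-f(y)},\qquad y\in I.$$

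*Proof:* See Appendix B. ∎

The factor $R$ is already rational, but its degree grows with the rank. The third lemma compresses it at the price of a translation.

**Lemma 3.** *Let $R(s)=\prod_j(1-w_js)^{-1}$ be a finite product with real $w_j\neq0$, and let $L\ge1$. There are $\tau\in\mathbb R$ and a real rational function $\tilde R$ of degree at most $CL$, with $\tilde R(0)=1$ and no pole on the imaginary axis or at infinity, such that*
$$\int_0^\infty\big|R(i\omega)-e^{i\omega\tau}\tilde R(i\omega)\big|\frac{d\omega}\omega\le e^{-L}.$$

*Proof:* See Appendix C. ∎

If $H_\pm=1$, put $\tilde H_\pm=1$ and $\psi_\pm=0$. Define
$$\tilde M(s)=e^{\tau s}\tilde H_+(s)\tilde H_-(-s)\tilde R(s).$$
By partial fractions, $\tilde M$ is the transform of a real signed measure of total mass $1$. This measure consists of an atom at $\tau$ and a decaying exponential polynomial density on each side of $\tau$. Let $\tilde S(z)$ be the mass it gives to $(z,\infty)$. For any constant $\varepsilon$, the function $\tilde S+\varepsilon$ is a closed form with two pieces, and its length is at most
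$$\deg\tilde H_++\deg\tilde H_-+CL.\tag{6}$$

The difference $S-\tilde S$ is integrable and right-continuous, with Fourier transform $(M-\tilde M)(i\omega)/(i\omega)$. Fourier inversion, (4), Lemma 3 and $|\tilde H_\pm(i\omega)|\le1$ give
$$\sup_z|S-\tilde S|\le\varepsilon:=e^{-L}+C(\mathcal I_++\mathcal I_-),\qquad\mathcal I_\pm=\int_{\mathbb R}\big|M(ie^y)\psi_\pm(\pm ie^y)\big|\,dy.\tag{7}$$
Hence $\tilde S+\varepsilon$ is an upper bound on $S$ with gap at most $2\varepsilon$.

It remains to choose the interpolation points. Merge the $a_j$ and $b_j$ into one list $d_1\le\dots\le d_r$. For $1\le p\le r$ put
$$\phi(y)=\frac12\sum_{j\le p}(y-\ln d_j)_+,$$
so that $|M(ie^y)|\le e^{-\phi(y)}$. Let $y_*$ solve $\phi(y_*)=L$. Then $y_*\le\ln d_1+2L$.

For $H_+$ take $m=L$ and the points of Lemma 2 with $f=(L-\phi)_+$ and $I=[\ln a_1-1,y_*]$. Take $J=0$ if $I$ is empty. Three ranges contribute to $\mathcal I_+$.

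1. The range $y\le\ln a_1-1$ contributes at most $e^{-2L}$, by the first bound in (5).
2. On $I$, whose length is at most $2L+1$, the integrand is at most $C_pLe^{-L}$.
3. The range $y\ge y_*$ contributes at most $2e^{-L}$, because $\phi'\ge\frac12$ there.

Therefore
$$\mathcal I_+\le C_pL^2e^{-L},\qquad\deg\tilde H_+\le4L+\frac1{\pi^2}\int_{\ln a_1}^\infty(L-\phi)_+\,dy.\tag{8}$$
The same holds for $H_-$ with $b_1$ in place of $a_1$.

Now take $p=\min\{2,r\}$. If both signs occur, the smaller of $a_1,b_1$ is $d_1$ and the larger is at least $d_2$. Hence, almost everywhere,
$$\mathbb 1_{y>\ln a_1}+\mathbb 1_{y>\ln b_1}\le2\phi'(y).$$
This also holds when only one sign occurs and the other indicator is omitted. So for every spectrum the two integrals in (8) add up to at most
$$2\int(L-\phi)_+\phi'\,dy=L^2.$$
By (6) and (7), the length is at most $L^2/\pi^2+CL$ and the gap is at most $CL^2e^{-L}$. Taking $L=\lfloor\pi\sqrt N-C'\rfloor$ with $C'$ large proves the upper bound for large $N$. For the remaining $N$, use $g=1$.

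### C. The lower bound

We start from the classical rank argument of Kronecker. Let $G(z)=\int e^{-xz}d\mu(x)$, where $\mu$ is a finite positive measure on $(0,\infty)$. Let $g$ be an exponential polynomial of order at most $q$, and let $0<z_0<\dots<z_q$.

The translates of $g$ span a space of dimension at most $q$. Hence the matrix $[g((z_j+z_l)/2)]_{j,l=0}^q$ has a real null vector $(w_l)$ with $\max_l|w_l|=1$. Evaluating the corresponding quadratic form of $G-g$ at this vector gives
$$\int\Big(\sum_lw_le^{-xz_l/2}\Big)^2d\mu(x)\le(q+1)^2\max_{[z_0,z_q]}|G-g|.\tag{9}$$

**Lemma 4.** *Suppose also that $d\mu\ge\beta x^{-1-\alpha}dx$ on $[x_0,\infty)$, where $\alpha,\beta,x_0>0$. Then*
$$\max_{[z_0,z_q]}|G-g|\ge\frac{c_\alpha\beta e^{-2x_0z_q}}{(q+1)^{3+\alpha}}\min_j\ z_j^\alpha\prod_{l\ne j}\Big(\frac{z_j-z_l}{z_j+z_l}\Big)^2 .$$

*Proof:* See Appendix D. ∎

The tail $S$ is usually not the Laplace transform of a positive measure, but a difference operator turns it into one. Let $\mathsf Z_hf(z)=f(z+h)$ with $0<h\le1$, and put
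$$\nabla_h=(1-\mathsf Z_h)\prod_{j\le v/2}\big(e^{a_{2j}h}\mathsf Z_h-1\big).$$
This operator annihilates constants and does not raise the order of an exponential polynomial. The absolute values of its coefficients sum to at most $C_A$. We claim that for $z>0$,
$$\nabla_hS(z)=\int e^{-xz}d\mu_h(x),\qquad d\mu_h=(1-e^{-xh})\prod_{j\le v/2}\frac{e^{(a_{2j}-x)h}-1}{1-x/a_{2j}}\prod_{j\le u}\Big(1+\frac x{b_j}\Big)^{-1/2}d\nu.\tag{10}$$
Every factor is positive, so $\mu_h$ is a positive measure.

To prove (10), write the quadratic form in law as $\boldsymbol W+\boldsymbol U-\boldsymbol V$ with independent summands. Here $\boldsymbol W$ is the mixture (3), $\boldsymbol U$ is a sum of exponential variables with rates $a_{2j}$, and $\boldsymbol V\ge0$ collects the negative eigenvalues.

Suppose $\boldsymbol W$ is exponential with a rate $x$ different from all $a_{2j}$. By partial fractions, the tail of $\boldsymbol W+\boldsymbol U$ on $(0,\infty)$ is then $e^{-xz}\prod_j(1-x/a_{2j})^{-1}$ plus terms annihilated by $\nabla_h$. If $\boldsymbol W=0$, only such terms occur. Evaluating at $z+\boldsymbol V$ and averaging over $\boldsymbol V$ and $x$ gives (10).

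**Lemma 5.** *Let $v$ be odd and $0<z_*\le\min\{1,1/(2a_v)\}$. There are $c,C$, depending on $A$ and $z_*$, such that the following holds for all large $L$. Let $g$ be a closed form on $(e^{-2L/r},z_*)$, and suppose that for some constant $\kappa$,*
$$|S-\kappa-g|\le cL^{-2r-7}e^{-L}$$
*on this interval. Then $g$ has length at least $L^2/(\pi^2r)-CL$.*

*Proof:* Put $\alpha=r/2$ and $\rho(y)=\pi^{-2}(L+\alpha y)_+$. In the variable $y=\ln z$ the interval is $(-L/\alpha,\ln z_*)$. On it $0<\rho\le L/\pi^2$, and its $\rho$-mass is $L^2/(\pi^2r)-O(L)$. It suffices to show that a piece with endpoints $y'<y''$, mass $m$ and cost $q$ satisfies $q\ge(1-1/L)m$.

Suppose not. Then $m-q>1/L$. Choose $y_0<\dots<y_q$ with
$$\int_{y'}^{y_j}\rho=j+\frac1{2L},$$
and put $z_j=e^{y_j}$. The mass of $(y_q,y'')$ exceeds $1/(2L)$, so $y''-y_q>L^{-2}$. Take $h=z_q/(rL^2)$. The shifts in $\nabla_h$ are at most $rh$, so on $[z_0,z_q]$ the function $\nabla_hg$ uses only values from this piece.

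For $x\ge x_0:=1/z_q\ge2a_v$ we have $x-a_{2j}\ge x/2$, $xh\ge1/(rL^2)$ and $|H_+(x)|\ge c_Ax^{-1/2}$. Thus (3) and (10) give
$$d\mu_h\ge c_AL^{-r-1}x^{-1-\alpha}dx\quad\text{on }[x_0,\infty).$$

Next put $k_2(y)=2k(2y)$, which also has integral $\pi^2$. Then
$$\Big(\frac{z_j-z_l}{z_j+z_l}\Big)^2=e^{-k_2(y_j-y_l)}.$$
The interval between $y_l$ and its neighbour on the side of $y_j$ has mass $1$, and $k_2(y_j-y)\ge k_2(y_j-y_l)$ on it. Since $\rho$ is Lipschitz, (1) gives
$$\sum_{l\ne j}k_2(y_j-y_l)\le\int_{\mathbb R}k_2(y_j-y)\rho(y)\,dy\le L+\alpha y_j+C\alpha .$$
So the minimum in Lemma 4 is at least $c_Ae^{-L}$.

As $q+1\le L^2$, Lemma 4 yields
$$\max_{[z_0,z_q]}|\nabla_h(S-\kappa-g)|\ge c_AL^{-2r-7}e^{-L}.$$
This contradicts the hypothesis if $c$ is small enough. ∎

Now take the $1\times1$ matrix $A=[-1]$. For $0<t<1$ we have $T_A(t)=1-\Pr(\boldsymbol\xi^2>1-t)$. Let $g\ge T_A$ have length at most $N$. Apply Lemma 5 to the matrix $[1]$ and the closed form $-g(1-z)$, with $\kappa=z_*=1$ and $L=\pi\sqrt N+C'$.

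For large $C'$ the conclusion of the lemma fails. Hence the gap of $g$ exceeds $cL^{-9}e^{-L}$, which is at least $c'N^{-5}e^{-\pi\sqrt N}$. This completes the proof of Proposition 1.

## V. Proof of Proposition 2

In case (i) we have $M=R$, and partial fractions show that $S$ is a closed form of length at most $r/2+2$.

### A. Upper bounds in (ii) and (iii)

We use (6) and (7) again. If $v$ is odd, take $p=r$ in (8). Then $\phi(y)=ry/2+O_A(1)$ for $y\ge\ln a_1$, so
$$\mathcal I_+\le C_AL^2e^{-L},\qquad\deg\tilde H_+\le\frac{L^2}{\pi^2r}+C_AL.$$

If $v$ is even and $K\ne\emptyset$, take $J=0$. Let $\Phi$ map $(\mathbb C\cup\{\infty\})\setminus[a_1,a_v]$ conformally onto the unit disc with $\Phi(0)=0$. The Schwarz lemma gives $|\psi_+|\le|\Phi|^{2m}$. By compactness, $|\Phi(i\omega)|\le\min\{\theta,C_A|\omega|\}$ for some $\theta<1$ depending on $A$. Since $|M(i\omega)|\le\min\{1,C_A|\omega|^{-1/2}\}$, we get $\mathcal I_+\le C_A\theta^{2m}$. Degree $m=O_A(L)$ therefore gives $\mathcal I_+\le e^{-L}$.

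Treat $H_-$ in the same way according to the parity of $u$. We obtain gap $C_AL^2e^{-L}$ at length $\sigma L^2/(\pi^2r)+C_AL$, which proves both upper bounds.

### B. Lower bound in (iii)

Replacing $A$ by $-A$ replaces $S(z)$ by $1-S(-z)$. So if $u$ is odd, Lemma 5 also applies on $(-z_*,-e^{-2L/r})$ for small $z_*$. When $\sigma=2$, we must rule out a single piece serving both sides of the origin.

**Lemma 6.** *Let $u$ and $v$ be odd, and let $\zeta>0$ be small enough in terms of $A$. Every exponential polynomial $g$ of order at most $q$ satisfies*
$$\max_{[-\zeta,\zeta]}|S-g|\ge c_A\zeta^{r/2}(q+1)^{-1-r/2}.$$

*Proof:* See Appendix E. ∎

Let $L=\pi\sqrt{rN/\sigma}+C'$. Suppose that $g$ has length at most $N$ and gap at most $cL^{-2r-7}e^{-L}$.

If $\sigma=2$, apply Lemma 6 with $\zeta=e^{-2L/r}$. A piece containing $[-\zeta,\zeta]$ would have error at least $c_AL^{-r-2}e^{-L}$, which is impossible for large $L$. So no piece meets both intervals to which Lemma 5 applies, and the two lengths add.

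For both values of $\sigma$ we conclude that
$$N\ge\sigma\Big(\frac{L^2}{\pi^2r}-CL\Big).$$
This is false if $C'$ is large, which proves the lower bound.

Only a fixed neighbourhood of $z=0$ was used, and it can be taken as small as we wish. If $\mathrm{tr}(A)<0$, such a neighbourhood corresponds to positive $t$, so the bound also holds for $E_N^+(A)$.

### C. Lower bound in (ii)

We bound from below the error $\delta=\sup|S-\kappa-g|$ for an arbitrary constant $\kappa$. We may therefore replace $A$ by $-A$ and assume $K\ne\emptyset$.

Let $g$ have length at most $N$. Some piece, of cost $q$, meets $(0,(r+2)N)$ in an interval of length at least $(r+2)q$. It contains $[z_0,z_0+q+r]$ for some $0<z_0<(r+2)N$. Apply (9) to $\nabla_1S$ and $\nabla_1g$ with $z_l=z_0+l$. This gives
$$\int e^{-xz_0}P(e^{-x/2})^2d\mu_1(x)\le C_A(q+1)^2\delta,$$
where $P$ is a polynomial of degree at most $q$ whose largest coefficient has modulus $1$.

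By (3) and (10), $\mu_1$ has a density bounded below on a fixed compact interval in $K$. The $L^2$ norm of $P$ on the image of this interval under $x\mapsto e^{-x/2}$ is at least $C_A^{-q}$. To see this, expand $P$ in the orthonormal Legendre polynomials of the image, whose coefficients are at most $C_A^q$. Since $q\le N$ and $z_0\le(r+2)N$, we get $\delta\ge e^{-C_AN}$.

## VI. Proof of Proposition 3

### A. The upper bound

Here $H_-=1$, and only $z>\mathrm{tr}(A)=\sum_j1/(2a_j)$ matters. If $H_+=1$, Lemma 3 alone suffices. Otherwise put $\Omega=8La_1$, and use Lemmas 1 and 2 with $m=L$, $f\equiv L$ and $I=[\ln a_1-1,\ln\Omega]$. Then
$$\deg\tilde H_+\le\pi^{-2}L\ln L+CL.$$

Let $S_1$ be the tail of the law whose moment generating function is $\tilde H_+R$. Fourier inversion gives
$$S(z)-S_1(z)=\frac1\pi\,\mathrm{Im}\int_0^{i\infty}e^{-sz}M(s)\Big(1-\frac{\tilde H_+(s)}{H_+(s)}\Big)\frac{ds}s.\tag{11}$$
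If $w=x+iy$ with $0\le x\le y$, then $|e^w(1-w)|^2\ge e^{2x}(1-2x+2x^2)\ge1$. Hence for $z\ge\mathrm{tr}(A)$ and $\pi/4\le\arg s\le\pi/2$,
$$|e^{-sz}M(s)|\le\prod_j\Big|\frac{e^{-s/a_j}}{1-s/a_j}\Big|^{1/2}\le\Big|\frac{e^{-s/a_1}}{1-s/a_1}\Big|^{1/2}\le1.\tag{12}$$

By (4) and (12), the integrand in (11) is $O(|s|^{-3/2})$ in this sector. We may therefore replace the path beyond $i\Omega$ by the ray $s=i\Omega+\varrho e^{i\pi/4}$, $\varrho\ge0$. On this ray $|s|\ge\Omega$ and $|1-s/a_1|\ge1$. There are three contributions.

1. The segment $[0,i\Omega]$ contributes at most $CL^2e^{-L}$, by (5) and Lemma 2.
2. The function $\psi_+$ has a zero of order at least $L$ at $i\Omega$. The Schwarz lemma in the disc $|s-i\Omega|<\Omega$ gives $|\psi_+|\le e^{-L}$ for $\varrho\le\Omega/e$. This part contributes at most $Ce^{-L}$.
3. By (12), the rest contributes at most $\frac{14}\Omega\int_{\Omega/e}^\infty e^{-\varrho/(2\sqrt2a_1)}d\varrho\le Ce^{-L}$, because $2\sqrt2\,e<8$.

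Lemma 3 gives $|S_1-\tilde S|\le e^{-L}$ as before. We thus obtain gap $CL^2e^{-L}$ at length $\pi^{-2}L\ln L+CL$, with absolute constants. This allows $L=(\pi^2-o(1))N/\ln N$.

### B. The lower bound

Take $A=[1]$, so that $t>0$ means $z>1$. By (3),
$$\Pr(\boldsymbol\xi^2>z)=\int_{1/2}^\infty\frac{e^{-xz}\,dx}{\pi x\sqrt{2x-1}},\qquad z\geq0.\tag{13}$$
Let $N$ be large, $Z=N/\ln^2N$ and $h=\ln Z/(N+1)$. Consider the $N+1$ points $e^{h},e^{2h},\dots,Z$. A closed form of length at most $N$ has a piece, of cost $q$, that contains $q+1$ of them.

For these points the products in Lemma 4 are at least
$$\exp\Big(-2\sum_{l\ge1}k_2(lh)\Big)\ge e^{-\pi^2/h}.$$
Lemma 4 with $\alpha=x_0=\frac12$ then gives
$$E_N^+(A)\ge cN^{-7/2}e^{-Z-\pi^2/h}=\exp\Big(-(\pi^2+o(1))\frac N{\ln N}\Big).$$

## VII. Proof of Proposition 4

Let $A_m=\mathrm{diag}(-1,\frac1m,\dots,\frac1m)$, with $m$ positive entries. Its trace is zero, so on $(0,\infty)$ the bound $g$ is a single exponential polynomial of order at most $N$. Let $\delta$ be its gap.

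By the law of large numbers, $T_{A_m}(t)\to F(t):=\Pr(\boldsymbol\xi^2<1-t)$. The limit is continuous, so $\varepsilon_m=\sup|T_{A_m}-F|\to0$.

Put $h=1/(3N)$. For $|j|<2N$ let
$$p_j=F(1-(j+1)h)-F(1-jh)=\Pr\big(jh\le\boldsymbol\xi^2<(j+1)h\big).$$
Define $\tilde p_j$ by the same difference with $g$ in place of $F$. All the arguments are positive, so $|p_j-\tilde p_j|\le\delta+2\varepsilon_m$.

Form the $2N\times2N$ matrices $P=[p_{j-l}]$ and $\tilde P=[\tilde p_{j-l}]$. The matrix $\tilde P$ has rank at most $N$. Since $p_j=0$ for $j<0$,
$$P+P^{\mathsf T}=p_0I_{2N}+[p_{|j-l|}].$$
By (13), the last matrix is a positive mixture of the positive-semidefinite matrices $[e^{-xh|j-l|}]$. Hence $|P\underline w|\ge\frac12p_0|\underline w|$ for every real vector $\underline w$.

Apply this to $N$ orthonormal vectors in the kernel of $\tilde P$. In the Hilbert–Schmidt norm,
$$\tfrac12p_0\sqrt N\le\|P-\tilde P\|_2\le2N(\delta+2\varepsilon_m).$$
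Finally, $p_0\ge\sqrt{2h/\pi}\,e^{-h/2}\ge0.38/\sqrt N$. So $\delta\ge0.095/N-2\varepsilon_m$, which exceeds $1/(11N)$ for large $m$.

## VIII. Concluding Remarks

For tail bounds built from polynomials and exponentials, the best worst-case gap over symmetric matrices is $e^{-\pi\sqrt N}$ up to polynomial factors. The positive limit of the RK guarantee and the dependence on the spectrum can both be removed. The effect of parity cannot, because it separates geometric from root-exponential convergence on the real line.

We have not determined the exact power of $N$ in Proposition 1, the exact geometric rate in Proposition 2(ii), or whether the order $1/N$ in Proposition 4 is attained.

## Appendix A: Proof of Lemma 1

We drop the subscript $+$ and put $d=m+J$. The measure $x\,d\nu(x)/D(x)$ is positive, has infinite support, and has finite moments up to order $2d-1$. It therefore has a $d$-point Gauss rule, with positive weights and with nodes in the convex hull of $K$. Write this rule as $x\,d\tilde\nu(x)/D(x)$. Then
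$$\int\frac{xP(x)}{D(x)}d\nu=\int\frac{xP(x)}{D(x)}d\tilde\nu,\qquad\deg P\le2d-1.\tag{14}$$
Take $P/D=(x-\zeta)^{-l}$, where $\zeta$ is a zero of $D$ and $l$ runs from $1$ to its multiplicity. This shows that $\tilde H$ interpolates $H$ at the zeros of $D$. In particular, $\tilde H(0)=1$.

Let $Q$ be the monic polynomial whose zeros are the nodes. For real $s$ outside the closed convex hull of $K$, use (14) with
$$\frac{P(x)}{D(x)}=\frac1{x-s}\Big(1-\frac{D(s)Q(x)^2}{Q(s)^2D(x)}\Big).$$
This gives Gonchar's error formula
$$H(s)-\tilde H(s)=\frac{D(s)}{Q(s)^2}\int\frac{xQ(x)^2}{D(x)(x-s)}d\nu(x).\tag{15}$$
Thus $\tilde H\le H$ on the negative axis.

Both $H$ and $\tilde H$ map the upper and lower half-planes into themselves and are positive on $(-\infty,a_1)$. So $\tilde H/H$ omits $(-\infty,0]$. With $w=(\tilde H/H)^{1/2}$, the function $\psi=(w-1)/(w+1)$ maps into the unit disc and has the required zeros.

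If $v$ is even, then $\gamma_0>0$, and (15) gives $\tilde H\ge H>0$ on $(a_v,\infty]$. This proves the last assertion of the lemma.

To prove (4), it suffices by symmetry to take $\theta=\arg s\in[\pi/4,\pi]$. For $x>0$,
$$\sin(\theta/2)(x+|s|)\le|x-s|\le x+|s|,\qquad0\le\arg\frac x{x-s}\le\pi-\theta.$$
Hence $|\tilde H(s)|\le\tilde H(-|s|)/\sin(\theta/2)$. Projecting onto the direction $e^{i(\pi-\theta)/2}$ gives $|H(s)|\ge\sin(\theta/2)H(-|s|)$. Therefore $|w|\le1/\sin(\pi/8)$, and
$$|w^2-1|=|\psi|\,|w+1|^2\le14|\psi|.$$

The first bound in (5) is the Schwarz lemma in the disc $|s|<a_1$. For the second, map $\mathbb C\setminus[0,\infty)$ onto the right half-plane by $\zeta=\sqrt{-s}$. The zeros $\pm ie^{y_j}$ become $\zeta_j=e^{y_j/2-i\pi/4}$ and $\bar\zeta_j$, so
$$|\psi|\le\prod_j\Big|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\cdot\frac{\zeta-\bar\zeta_j}{\zeta+\zeta_j}\Big|.$$
At $\zeta=e^{y/2\mp i\pi/4}$ the $j$th factor equals $\tanh(|y-y_j|/4)=e^{-k(y-y_j)}$.

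## Appendix B: Proof of Lemma 2

Write $I=[y',y'']$ and take $L$ copies of each endpoint. For each positive integer $j\le\pi^{-2}\int_If$, add a point $y$ at which $\pi^{-2}\int_{y'}^yf=j$. Any open interval $U$ contains at least $\pi^{-2}\int_{U\cap I}f-1$ added points.

Fix $y\in I$. Apply this count to $U=\{x:k(y-x)>\theta\}$ and integrate over $0<\theta<\ln L$. The added points contribute to $\sum_jk(y-y_j)$ at least
$$\frac1{\pi^2}\int_I\min\{k(y-x),\ln L\}f(x)\,dx-\ln L.$$
Since $f\le L$ and
$$\int(k-\ln L)_+=\int_{\ln L}^\infty8\,\mathrm{artanh}(e^{-\theta})\,d\theta\le C/L,$$
removing the truncation changes this expression by at most $C$.

By (1), the endpoint copies contribute
$$Lk(y-y')+Lk(y-y'')\ge\frac1{\pi^2}\int_{\mathbb R\setminus I}k(y-x)f(x)\,dx.$$
Adding the two contributions and using (1) again,
$$\sum_jk(y-y_j)\ge\frac{(k*f)(y)}{\pi^2}-\ln L-C\ge f(y)-\ln L-C(1+\beta).$$

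## Appendix C: Proof of Lemma 3

Let $q\ge2$ be an integer. If $R$ has at most $q$ factors, take $\tilde R=R$ and $\tau=0$. Otherwise order $|w_1|\ge|w_2|\ge\cdots$ and put $\tau=\sum_{j>q}w_j$. Write $R=e^{\tau s}R_1R_2$, where
$$R_1(s)=\prod_{j\le q}\frac1{1-w_js},\qquad R_2(s)=\prod_{j>q}\frac{e^{-w_js}}{1-w_js}.$$
Both factors have modulus at most $1$ on the imaginary axis.

The measure $d\omega/\omega$ is scale invariant, so we may assume $\max\{w_q^2,\ q^{-1}\sum_{j>q}w_j^2\}=1$. Then
$$|R_1R_2(i\omega)|\le(1+\omega^2)^{-q/2}.$$
If $w_q^2=1$, this bound holds for $R_1$ alone. Otherwise it holds for $R_2$ alone, because $1+w^2\omega^2\ge(1+\omega^2)^{w^2}$ when $w^2\le1$.

For $|s|\le\frac12$ we have $|\ln R_2(s)|\le\sum_{j>q}|w_js|^2\le q/4$. So the $l$th Taylor coefficient of $R_2$ has modulus at most $e^{q/4}2^l$. Let $P$ be the Taylor polynomial of degree $q-1$. Then
$$|R_2(i\omega)-P(i\omega)|\le3e^{q/4}(4\omega)^q,\qquad\omega>0.$$
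For $\omega\le\frac14$ this follows by summing the remainder. For $\omega>\frac14$ it follows by bounding $R_2$ and $P$ separately.

Define
$$\tilde R(s)=\frac{R_1(s)P(s)}{1+(8s)^{4q}}.$$
This function has degree at most $5q$, equals $1$ at the origin, and has no pole on the imaginary axis or at infinity. At $s=i\omega$,
$$|R_1R_2-\tilde R|\le\frac{\min\{1,(8\omega)^{4q}\}}{(1+\omega^2)^{q/2}}+3\Big(\frac{e^{1/4}}2\Big)^q\frac{(8\omega)^q}{1+(8\omega)^{4q}}.$$
Against $d\omega/\omega$, the first term has integral at most $Ce^{-cq}$, as one sees by splitting at $\omega=\frac1{16}$. So does the second, since $e^{1/4}<2$. Taking $q=\lceil C'L\rceil$ with $C'$ large completes the proof.

## Appendix D: Proof of Lemma 4

Choose $j$ with $|w_j|=1$ in (9). Put $\eta=1/(q+1)$ and $\theta_l=z_l/z_j+\eta$. Substitute $x=x_0+2y/z_j$, and use
$$(xz_j)^{-1-\alpha}\ge c_\alpha\eta^{1+\alpha}e^{-\eta xz_j}.$$
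The left side of (9) is then at least
$$c_\alpha\beta\eta^{1+\alpha}z_j^\alpha e^{-x_0z_j}\int_0^\infty\Big(\sum_lw_le^{-x_0z_l/2}e^{-\theta_ly}\Big)^2dy.$$

By Cauchy's determinant, as in the classical proof of Müntz's theorem, the squared $L^2(0,\infty)$ distance from $e^{-\theta_jy}$ to the span of the other exponentials is
$$\frac1{2\theta_j}\prod_{l\ne j}\Big(\frac{\theta_j-\theta_l}{\theta_j+\theta_l}\Big)^2\ge\frac{(1+2\eta)^{-2q}}4\prod_{l\ne j}\Big(\frac{z_j-z_l}{z_j+z_l}\Big)^2 .$$
The integral is at least $e^{-x_0z_j}$ times this squared distance, and $(1+2\eta)^{-2q}\ge e^{-4}$. Dividing by $(q+1)^2$ proves the lemma.

## Appendix E: Proof of Lemma 6

Here $\alpha=r/2$ is a positive integer. Fix a smooth real function $\chi$ with compact support in $(0,1)$, with $\int\chi=0$ and $\chi\not\equiv0$. Put $h=\zeta/(q+1)$.

The translates of $g$ span a space of dimension at most $q$. So there is a real function
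$$\varphi(x)=\sum_{j=0}^qw_j\chi(x/h-j)$$
with $\|\varphi\|_{L^2}=1$ and $\int g(x-y)\varphi(x)\,dx=0$ for all $y$. It is supported in $[0,\zeta]$, and $\|\varphi^{(l)}\|_{L^2}=C_lh^{-l}$. Define
$$\mathcal B=\iint S(x-y)\varphi(x)\varphi^{(\alpha)}(y)\,dx\,dy.$$
Replacing $S$ by $S-g$ does not change $\mathcal B$. The Cauchy–Schwarz inequality then gives
$$|\mathcal B|\le C_A\zeta h^{-\alpha}\max_{[-\zeta,\zeta]}|S-g|.\tag{16}$$

On the other hand, one integration by parts and Parseval's identity give
$$|\mathcal B|=\frac1{2\pi}\Big|\int_{\mathbb R}\Theta(\omega)|\hat\varphi(\omega)|^2d\omega\Big|,\qquad\Theta(\omega)=\mathrm{Re}\big[(i\omega)^{\alpha-1}M(i\omega)\big].$$
The function $\Theta$ is even and continuous. By (2), as $\omega\to+\infty$, the product $\omega(i\omega)^{\alpha-1}M(i\omega)$ tends to a positive multiple of
$$i^{\alpha-1}e^{i\pi(v-u)/4}=i^{v-1}=\pm1.$$
Hence, for one choice of sign,
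$$\pm\Theta(\omega)\ge\frac{c_A}{1+|\omega|}-C_A\mathbb 1_{|\omega|\le C_A}.$$

The probability density $|\hat\varphi|^2/(2\pi)$ has first absolute moment at most $\|\varphi'\|_{L^2}=C/h$. By Jensen's inequality, the first term contributes at least $c_Ah$.

Since $\int\chi=0$, the function $\varphi$ is the derivative of a function supported in $[0,\zeta]$ with $L^2$ norm $Ch$. So $|\hat\varphi(\omega)|\le Ch\sqrt\zeta\,|\omega|$, and the second term contributes at most $C_Ah^2\zeta$ in modulus.

Thus $|\mathcal B|\ge c_Ah$ for small $\zeta$. Comparing this with (16) proves the lemma.
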